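# How Many Design Points Does Adaptive Allocation Need? Exact Rates for a Rule of Yakowitz, L'Ecuyer, and Vázquez-Abad

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yakowitz, L'Ecuyer, and Vázquez-Abad proposed to minimize a noisy function over a low-dispersion point set by always observing the point that minimizes $r_i(\hat\delta_i+\epsilon)^2$, where $r_i$ is its number of replications and $\hat\delta_i$ its estimated optimality gap. For Gaussian noise and optimally tuned $\epsilon$, we find the exact worst-case convergence rate of this rule as a function of the number of design points. On the design that balances discretization error against selection error, the rule loses a factor $\ln\ln N$ of its budget $N$. It attains the minimax rate precisely when the design is denser than the balanced one by a power of $N$ and does not exceed a second, explicit size. The proofs rest on the survival of random walks below square-root boundaries.

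## Introduction

Yakowitz, L'Ecuyer, and Vázquez-Abad (2000), hereafter YLV, minimize a risk function on an $s$-dimensional domain by distributing $N$ noisy observations over $m$ points of low dispersion. Suppose that the function grows at most like the $q$th power of the distance to its minimizer, and put

$$\beta=\frac{q}{s+2q},\qquad m_0=N^{1-2\beta},\qquad m_1=N^{1-\beta}.$$

They show that equal allocation gives an error of order $(\ln N/N)^\beta$. They then propose an adaptive rule: take the next observation at the point minimizing

$$r_i(\hat\delta_i+\epsilon)^2. \tag{1}$$

No convergence rate is proved for (1), but their paper closes by suggesting that on a dense grid it would pick out the promising regions by itself.

For other adaptive procedures, the choice of $m$ is understood. Median elimination (Even-Dar, Mannor, and Mansour 2006) has selection error of order $\sqrt{m/N}$. Balancing this against the discretization error $m^{-q/s}$ gives $m=m_0$ and the rate $N^{-\beta}$, which is minimax (see Locatelli and Carpentier 2018, and Paquier et al. 2026 for recent work on Hölder classes). We ask:

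- Is $m_0$ also the right number of points for rule (1)?
- Can additional points help the rule, although they are not needed for discretization?
- How dense can the design be before the rule breaks down?

Theorems 1 and 2 show that, under Gaussian noise and with the best $\epsilon$, the worst-case error has exact order

$$\psi_N=m^{-q/s}+\Big(\frac{\Lambda}{N}\Big)^{\beta}+\frac mN,\qquad \Lambda=\ln\Big(e+\frac{\ln N}{\ln(e+m/m_0)}\Big). \tag{2}$$

At $m=m_0$ this is $(\ln\ln N/N)^\beta$. It falls to $N^{-\beta}$ when $m/m_0$ is a power of $N$, and stays there until $m$ passes $m_1$. The tuning of $\epsilon$ matters too: with the value used by YLV, no choice of $m$ improves on the worst-case rate of equal allocation (Proposition 7).

Informally, a point with unluckily high observations lies dormant until the other indices (1) rise to meet its own. By the law of the iterated logarithm, a typical point is held up until the indices reach order $\ln\ln N$. On the balanced design only a few points are near the minimizer, so this level must be paid for everywhere. On a denser design, it is enough that one of many good points never becomes dormant, and a bounded level suffices.

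Rule (1) maximizes the probability of improvement of Kushner (1964) under independent flat priors. Its closest analyzed relative is the thresholding rule of Locatelli, Gutzeit, and Carpentier (2016), which measures gaps from a known threshold. Their guarantee uses a union bound over about $m\ln N$ events, and so cannot resolve the effects in (2). Tao et al. (2019) and Ouhamma et al. (2021) improve that rule's aggregate error by adding logarithmic terms to the index. From these works we take the idea of following the common level of the indices. In (1), however, the threshold is a running minimum of $m$ sample means, and controlling it is the main difficulty. Jourdan, Degenne, and Kaufmann (2023) use a similar index to choose a challenger in a top-two procedure, whose allocation is different.

Bayati et al. (2020), Jedor, Louëdec, and Perchet (2021), and Li, Fan, and Hong (2025) show that greedy sampling, the limit of (1) as $\epsilon\to0$, can work well with many alternatives. The idea of a good alternative whose random walk never crosses a boundary comes from that literature. Their boundaries are linear, whereas ours are of the square-root type studied by Breiman (1967). To our knowledge, neither the upper nor the lower bound (2) was known.

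## 1 The Optimization Problem and the Allocation Rule

Let $\Theta=[0,1]^s$, with the sup norm. Our assumptions follow those of YLV, with the noise specialized to that of their examples.

**Assumption A1 (Noise)** An observation at $\theta$ equals $J(\theta)$ plus an independent standard normal variable.

**Assumption A2 (Smoothness)** $J$ attains its minimum $J^*$ at a point $\theta^*$ such that $J(\theta)-J^*\le K_1\|\theta-\theta^*\|^q$ whenever $\|\theta-\theta^*\|\le t_0$.

**Assumption A3 (Design)** For some fixed $a>0$, $N^a\le m\le N^{1-a}$. Every point of $\Theta$ is within $K_2m^{-1/s}$ of the design $S_m=\{\theta_1,\dots,\theta_m\}$.

Any other common variance reduces to A1 by rescaling. Let $\mathcal J$ be the class defined by A2. Limits are taken as $N\to\infty$, and "with high probability" means with probability tending to one. The letter $C$ denotes positive constants that do not depend on $N$ or $J$.

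The procedure observes each point once. At each time $n=m,\dots,N-1$, point $i$ has a *count* $r_i$, a sample mean $\hat J_i$, and an estimated gap $\hat\delta_i=\hat J_i-\min_j\hat J_j$. A point with $\hat\delta_i=0$ is a *leader*. The point $i_n$ that minimizes (1) is observed next, with ties broken at random, and we say that it is *sampled at count* $r_{i_n}$.

At the end, one design point is selected, and the error $\Delta_N$ is its risk minus $J^*$. Our upper bounds are for the *most replicated* point $\tilde\theta_N$, with ties resolved in favor of the first to reach the maximal count. Our lower bounds hold for every *symmetric* selection, meaning one that commutes with relabeling the points. This includes $\tilde\theta_N$ and the point with the lowest final sample mean, which YLV select.

Write $J_i=J(\theta_i)$. Let $\xi_{i,1},\xi_{i,2},\dots$ be the noise variables at point $i$, generated in advance, and let $W_i(r)$ be their partial sums. Define the *target* and the *level* by

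$$T_n=\min_j\hat J_j-\epsilon,\qquad z_n=\min_j\sqrt{r_j}\,(\hat J_j-T_n).$$

By definition, at time $n$,

$$W_j(r_j)\ \ge\ z_n\sqrt{r_j}+(T_n-J_j)\,r_j\quad\text{for all } j,\text{ with equality for } j=i_n. \tag{3}$$

For any leader $\ell$,

$$\epsilon\sqrt{r_{i_n}}\ \le\ z_n\ \le\ \epsilon\sqrt{r_\ell}. \tag{4}$$

If $r_{i_n}$ is the largest count, equality holds throughout (4). Hence *the largest count can increase only when a leader is sampled*.

Put $B=3\sqrt{\ln N}$. Let $G$ be the event that $|\xi_{i,r}|\le B$ and $|W_i(r)|\le B\sqrt r$ for all $i\le m$ and $r\le N$. A union bound gives $P[G]\to1$.

Neither the level nor the target is monotone in $n$. The following substitute for monotonicity will suffice.

**Proposition 1** *Suppose that $G$ holds and that the level has been at least $z>0$ at some time up to $n$. Then there is a time $n'\le n$ with $z_{n'}\ge z$ and $T_n\le T_{n'}+2B\epsilon^2/z^2$.*

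**Proof.** Take the last $n'\le n$ with $z_{n'}\ge z$, and a leader $\ell$ at that time. By (4), $r_\ell\ge z^2/\epsilon^2$, and $\ell$ is not sampled at any time in $(n',n]$. It therefore receives at most one more observation, which changes its sample mean by at most $2B/r_\ell$. □

## 2 Square-Root Boundaries

Let $W$ be a random walk with standard normal increments $\xi_r$. Write $\varphi$ for the standard normal density, $\bar\Phi$ for its upper tail, and $w^-=\max(-w,0)$. Define

$$A(b,u)=\{W(r)\le b(r),\ 1\le r\le u\},\qquad p(c,u)=P[W(r)\le c\sqrt r,\ 1\le r\le u],$$

with $p(c,0)=1$.

We use two classical facts. First, Sparre Andersen's formula $p(0,u)=\binom{2u}{u}4^{-u}$ (Feller 1971, Chapter XII) gives

$$\frac{1}{2\sqrt u}\le p(0,u)<\frac1{\sqrt u}.$$

Second, if a density satisfies $f(w\vee w')f(w\wedge w')\ge f(w)f(w')$, then any two coordinatewise nonincreasing functions have nonnegative covariance. This is the FKG inequality (Karlin and Rinott 1980). It applies to $(W(1),\dots,W(u))$, also after conditioning on upper bounds for any of the coordinates.

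**Proposition 2** *Let $b(\cdot)\ge0$, $c\ge0$, $y\ge0$, and let $1\le v\le u$ be integers. Then:*

*(a)* $E[W(u)^-\mid A(b,u)]\le2\sqrt u$.

*(b)* $P[W(r)\le b(r)-yr,\ r\le u]\ge P[A(b,u)]\exp(-2y\sqrt u-y^2u/2)$.

*(c)* $p(c,v-1)\le6\sqrt{u/v}\;p(c,u)$, *and hence* $\sum_{v=1}^u p(c,v-1)\le12u\,p(c,u)$.

*(d)* $\frac14\varphi(c)\ln u\le\frac{\partial}{\partial c}\ln p(c,u)\le\ln(4u)$.

*(e)* $P[W(r)\le c\sqrt r,\ v\le r\le u]\ge(1-e^{-c^2/4})^{1+\log_2(u/v)}$.

**Proof.** (a) By FKG, conditioning further on $A(0,u)$ can only increase the expectation, so we may take $b=0$. Let $\tau$ be the first time that $W>0$. The mean excess of a standard normal variable over a nonnegative threshold is less than 1. Optional stopping thus gives

$$E[-W(u);\tau>u]=E[W(\tau);\tau\le u]\le1.$$

Divide by $p(0,u)$.

(b) By a change of drift, the left side equals $E[\exp(yW(u)-y^2u/2);A(b,u)]$. Apply Jensen's inequality and (a).

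(c) For $v=1$, use $p(c,u)\ge p(0,u)$. For $v\ge2$, the arcsine law shows that Brownian motion is negative throughout $[v-1,u]$ with probability $\pi^{-1}\arcsin\sqrt{(v-1)/u}\ge\frac16\sqrt{v/u}$. By FKG, $p(c,u)$ is at least $p(c,v-1)$ times this number.

(d) Put $d_r=\sqrt r-\sqrt{r-1}$, $Y=\sum_{r\le u}d_r\xi_r$, and $V=\sum_{r\le u}d_r^2$. Then $\frac14\ln u\le V\le\ln(4u)$. If $A$ is the event defining $p(c,u)$, a change of drift gives

$$p(c+h,u)=E[\exp(-hY-h^2V/2);A].$$

The derivative in question is therefore $E[-Y\mid A]$. Jensen's inequality, optimized over $h$, bounds it by $\sqrt{2V\ln(1/P[A])}\le\ln(4u)$.

For the lower bound, summation by parts gives $Y=\sum_r w_rW(r)$ with $w_r\ge0$ and $\sum_r w_r\sqrt r=V$. By FKG,

$$E[W(r)\mid A]\le E[W(r)\mid W(r)\le c\sqrt r]\le-\varphi(c)\sqrt r.$$

Hence $E[-Y\mid A]\ge\varphi(c)V$.

(e) For $k=v,2v,4v,\dots$ up to $u$, the event $\{\max_{r\le2k}W(r)\le c\sqrt k\}$ has probability at least $1-e^{-c^2/4}$. Apply FKG to the intersection of these events. □

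**Corollary 1** *If $c\ge0$, $u\ge2$, and $p(c,u)=e^{-h}$, then*

$$\bar\Phi(c)\le\frac{4h}{\ln u}\qquad\text{and}\qquad e^{c^2/4}\le2+\frac{6\ln u}{h}.$$

**Proof.** For the first bound, integrate (d) from $c$ to infinity. For the second, we may assume $e^{-c^2/4}\le1/2$. Then (e) gives $h\le2e^{-c^2/4}(1+\log_2u)$. □

The next proposition bounds the cost of a poor point and the survival probability of a good one in terms of the same quantity.

**Proposition 3** *Let $c\ge0$, let $R$ be an integer with $x=2(1+c)/\sqrt R\le1$, and let $\sigma=\min\{r:W(r)>c\sqrt r-xr\}$. Then*

$$E\sigma\le16R\,p(c,R),\qquad P[W(r)\le c\sqrt r+xr\ \text{ for all } r]\ge\tfrac12\,p(c,R).$$

**Proof.** Proposition 2(c) gives $E\min(\sigma,R)\le12R\,p(c,R)$. For $r\ge R$ we have $c\sqrt r\le xr/2$. On $\{\sigma>R\}$, the walk $W(r)+xr/2$ is thus nonpositive at time $R$, and $\sigma$ occurs no later than its next passage above zero. The mean overshoot at that passage is at most 2. By Wald's identity and Proposition 2(a),

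$$E(\sigma-R)^+\le\frac2x\,(2\sqrt R+2)\,p(c,R)\le4R\,p(c,R).$$

For the second claim, Brownian motion stays below $xt$ for all $t\ge R$ with probability $1-2\bar\Phi(x\sqrt R)>1/2$, by time inversion and reflection. Apply FKG. □

## 3 Attainable Rates

We first prove a bound for arbitrary values $J_1\le\dots\le J_m$. It compares the rule with a noiseless random search that inspects about $m\rho/2$ points.

**Proposition 4** *Assume A1. Fix $\alpha\in(0,1/2)$ and put $\eta=\alpha/8$. Given integers $R$ and $U$, let $c=\epsilon\sqrt U$, $x=2(1+c)/\sqrt R$, and $\rho=p(c,R)$. Suppose that*

$$N^\alpha\le R\le U\le N^{1-\alpha},\qquad x^2U\le\eta\ln N,\qquad 32\,mR\rho\le N. \tag{5}$$

*Then, for $1\le k\le m$,*

$$P\Big[J(\tilde\theta_N)>J_k+4\sqrt{(\ln N)/U}\Big]\le e^{-k\rho/2}+o(1),$$

*where the $o(1)$ term depends only on $N$ and $\alpha$.*

**Proof.** Condition (5) implies $c\le\sqrt{\ln N}$, $U\le R\ln N$, and $\epsilon\le x/2$. Let $F$ be the event that no final count exceeds $U$.

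On $G\setminus F$, the point $\tilde\theta_N$ was last sampled as a leader, at a count of at least $U$, and so at a level $z_n\ge c$. By Proposition 3, with probability at least $1-e^{-k\rho/2}$ some $j\le k$ satisfies $W_j(r)\le c\sqrt r+xr$ for all $r$. Then (3) gives $T_n\le J_k+x$, whence

$$J(\tilde\theta_N)\le T_n+\epsilon+B/\sqrt U\le J_k+4\sqrt{(\ln N)/U}.$$

It remains to prove that $P[F\cap G]\to0$. We do so by showing that on $F\cap G$, outside an event of vanishing probability, the counts would sum to less than $N$.

*Step 1: bounding the target.* On $F$, (4) gives $z_n\le c$ at all times. Say that time $n$ is in *phase* $l$ if $l\eta\le\max_{n'\le n}z_{n'}<(l+1)\eta$. The phase is nondecreasing in $n$ and is less than $L_1=\lfloor c/\eta\rfloor+1$. Put

$$g_j(z)=\max_{r\le U}\frac{W_j(r)-z\sqrt r}{r}.$$

For large $N$, at all times in phase $l$ or later,

$$T_n\le J_j+g_j(l\eta)+U^{-1/2}\quad\text{for every } j. \tag{6}$$

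For $l=0$ this follows from (3). For $l\ge1$, apply (3) at the time $n'$ of Proposition 1, and note that $2B\epsilon^2/\eta^2\le U^{-1/2}$.

*Step 2: bounding each count.* Let $\tau_i(z)$ be the smaller of $U$ and the first $r$ with $W_i(r)>z\sqrt r$. On $G$ we have $g_j(z)\le B/\sqrt{\tau_j(z)}$. Thus, in phase $l$,

$$T_n\le J_j+2B/\sqrt{\tau_j(l\eta)}. \tag{7}$$

Put $D=4B^2/\eta^2$. Call $i$ *dominated at $l$* if some $j<i$ has $\tau_j(l\eta)>D\,\tau_i((l+2)\eta)$. For $1\le L\le L_1$, let $X_i(L)=\tau_i((L+1)\eta)$ if $i$ is dominated at every $l<L$, and let $X_i(L)=U$ otherwise.

We claim that the count of $i$ is at most $X_i(L)$ through the end of phase $L-1$. It suffices to show that a point dominated at $l$ cannot be sampled in phase $l$ at count $r=\tau_i((l+2)\eta)$, because these barriers are nondecreasing in $l$. Domination implies $r<U$, so $W_i(r)>(l+2)\eta\sqrt r$. If $i$ were sampled, then (3), (7), and $J_j\le J_i$ would give the contradiction

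$$W_i(r)\le(l+1)\eta\sqrt r+\frac{2Br}{\sqrt{Dr}}=(l+2)\eta\sqrt r.$$

Next we show that

$$EX_i(L)\le N^{o(1)}\,U\Big[p((L+1)\eta,U)+\frac{N^{2\eta}}{i}\Big]. \tag{8}$$

This is trivial for $i\le1+\ln N$. Otherwise fix $l<L$, and let $u$ be the largest integer in $[1,U]$ with $(i-1)\,p(l\eta,u-1)\ge\ln N$. With probability at least $1-1/N$, some $j<i$ has $\tau_j(l\eta)\ge u$. By Proposition 2(c),

$$P[\tau_i((l+2)\eta)\ge u/D]\le6\sqrt D\;p((l+2)\eta,u).$$

If $u=U$, then $p((l+2)\eta,u)\le p((L+1)\eta,U)$. If $u<U$, maximality and Proposition 2(d) give $p((l+2)\eta,u)\le(4N)^{2\eta}(\ln N)/(i-1)$. This bounds the probability that $i$ is not dominated at $l$. Summing over the $O(\sqrt{\ln N})$ values of $l$, and using $E\tau_i(z)\le12U\,p(z,U)$, we obtain (8).

*Step 3: the best points.* By Proposition 2(e), there is a constant integer $L^*$ with $p(L^*\eta,U)\ge N^{-\eta}$. Define

$$L_0=\min\{L^*,\max(0,L_1-3)\},\qquad i_0=\lceil N^{3\eta}/p(L_0\eta,U)\rceil.$$

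Either $L_0=L^*$ or $L_1+1\le L_0+4$. In both cases, using Proposition 2(d) in the second,

$$p((L_1+1)\eta,U)\le(4N)^{4\eta}\,p(L_0\eta,U).$$

By (8), the sum of $X_i(L_1)$ over $i\le\min(i_0,m)$ has expectation at most $UN^{7\eta+o(1)}=o(N)$.

*Step 4: the remaining points.* Suppose that $i_0<m$. By Proposition 2(b) and (5),

$$P[g_j(L_0\eta)\le-2x]\ge p(L_0\eta,U)\,e^{-4x\sqrt U-2x^2U}\ge N^{-2\eta-o(1)}\,p(L_0\eta,U).$$

So with high probability some $j\le i_0$ has $g_j(L_0\eta)\le-2x$. Then (6) gives $T_n\le J_i-x$ for all $i>i_0$, from phase $L_0$ onward. In those phases, by (3), such a point cannot be sampled at the count

$$\sigma_i=\min\{r:W_i(r)>c\sqrt r-xr\}.$$

Its final count is therefore at most $\min(\sigma_i,U)$, unless $L_0\ge1$ and $X_i(L_0)>\sigma_i$.

Consider this exception, noting that $L_0\ge1$ implies $(L_0+2)\eta\le c$. Either $X_i(L_0)=U$, or

$$c\sqrt{\sigma_i}-x\sigma_i<W_i(\sigma_i)\le(c-\eta)\sqrt{\sigma_i}.$$

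The latter forces $\sigma_i>\eta^2/x^2\ge\eta U/\ln N$. In both cases the final count is at most $U\le\eta^{-1}(\ln N)X_i(L_0)$. Since $L_0\le L^*$, the lower bound in Proposition 2(d) gives

$$p((L_0+1)\eta,U)\le N^{-1/C}\,p((L_0+2)\eta,U)\le N^{-1/C}\rho.$$

As $mU\rho\le N\ln N$, (8) shows that $(\ln N)\sum_iEX_i(L_0)=o(N)$.

Finally, the variables $\min(\sigma_i,U)$ are independent. By Proposition 3 and (5), their sum has mean at most $N/2$ and variance at most $UN/2=o(N^2)$. Markov's and Chebyshev's inequalities now show that our bounds on the counts add up to less than $N$ with high probability. Hence $P[F\cap G]\to0$. □

Step 4 uses the downward bias of the smallest sample mean. That bias keeps the target low and so protects the budget.

**Theorem 1** *Under A1 and A3, there is a choice $\epsilon=\epsilon_N$, not depending on $J$, such that the most replicated point satisfies, for every $t>0$,*

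$$\limsup_{N\to\infty}\ \sup_{J\in\mathcal J}P[\Delta_N>t\psi_N]\le C\exp(-t^{s/q}/C).$$

**Proof.** Choose $\alpha>0$ with $N^{2\alpha}\le\psi_N^{-2}\le N^{1-2\alpha}$ for large $N$. For a small constant $\kappa>0$, put

$$R=\lceil\kappa\Lambda/\psi_N^2\rceil,\qquad\rho=\min\{1/2,\ N/(32mR)\}.$$

We have $\Lambda(m/N)^2\le C\psi_N^2$. Indeed, $\Lambda$ is bounded if $m\ge N^{1-3\beta/2}$, and otherwise $m/N\le N^{-\beta/2}\psi_N$. For small $\kappa$ it follows that $\rho\ge R^{-1/2}>p(0,R)$. So there is a $c>0$ with $p(c,R)=\rho$.

If $m\ge m_0$, examining the three terms of $\psi_N$ gives

$$\frac{mR}{N}\ge\frac\kappa9\min\Big\{\frac m{m_0},\frac Nm\Big\}\ge\frac\kappa9\Big(\frac m{m_0}\Big)^a.$$

Since also $\rho\le1/2$, we get $\ln(1/\rho)\ge C^{-1}\ln(e+m/m_0)$ for every $m$. Corollary 1 now gives $c^2\le C\Lambda$, and hence $x\le C\psi_N$.

Take $U=\lfloor\kappa'(\ln N)/\psi_N^2\rfloor$ with $\kappa'$ small, and $\epsilon=c/\sqrt U$. Then (5) holds for large $N$, and $\sqrt{(\ln N)/U}\le C\psi_N$.

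Fix a large $t$. By A2, for large $N$ the set $\{J\le J^*+t\psi_N/2\}$ contains a cube of side $(t\psi_N/2K_1)^{1/q}$. By A3 and $\psi_N\ge m^{-q/s}$, this cube contains $k\ge C^{-1}m(t\psi_N)^{s/q}$ design points. Because $m\psi_N^{s/q}\ge1$ and $N\psi_N^{2+s/q}\ge\Lambda$, we have $k\rho\ge t^{s/q}/C$. Proposition 4 gives the result for large $t$, and enlarging $C$ covers the other values. □

## 4 Matching Lower Bounds

Let $\gamma=\gamma_N>0$ be at most a negative power of $N$. The domain contains $M\asymp\gamma^{-s/q}$ disjoint open cubes of half-side $(\gamma/K_1)^{1/q}$, which we call *wells*. To the well centered at $\theta^\circ$ we attach the function

$$J(\theta)=-(\gamma-K_1\|\theta-\theta^\circ\|^q)^+.$$

It belongs to $\mathcal J$, and the error is $\gamma$ unless the selected point lies in the well.

Unless stated otherwise, we use a well containing at most $m/M$ design points. The other design points, at least $m/2$ in number, have $J_j=0$ and are called *flat*. Fix $\alpha\in(0,a]$ such that $\gamma\le N^{-\alpha}$ and $M\ge N^\alpha$, and put

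$$U=\lfloor\alpha^2(\ln N)/(4\gamma^2)\rfloor.$$

Since $B/\sqrt U=O(\gamma)$, on $G$ we have

$$\hat J_i\ge-C\gamma\quad\text{whenever } r_i\ge U. \tag{9}$$

**Proposition 5** *For any symmetric selection, the probability of selecting a well point whose final count is at most $U$ tends to zero.*

**Proof.** For a well point $i$, let $H_i$ be the event that $i$ is selected with count at most $U$. Let $Q$ be the law obtained by changing $J_i$ alone to zero. Under $Q$, point $i$ is exchangeable with the flat points, so $Q[H_i]\le2/m$.

The event $H_i$ involves only the first $U$ observations at $i$. Their likelihood ratio has $L^\lambda(Q)$ norm at most $\exp(\lambda\gamma^2U/2)$. Hölder's inequality with $\lambda=4/\alpha$ gives

$$P[H_i]\le N^{\alpha/2}(2/m)^{1-\alpha/4}\le2N^{3\alpha/4}/m.$$

Sum over at most $m/M$ points. □

Given $c>0$ and an integer $R$, call a flat point $j$ *costly* if

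$$W_j(r)\le c\Big(\sqrt r-\frac{r}{2\sqrt R}\Big)\quad\text{for all } r\le R.$$

**Proposition 6** *If more than $N/R$ points are costly, then $T_n\le-z_n/(2\sqrt R)$ whenever $z_n\ge c$.*

**Proof.** At any time some costly point has a count $r\le R$. For that point, (3) and $c\le z_n$ give $z_n\sqrt r+T_nr\le z_n(\sqrt r-r/(2\sqrt R))$. □

**Theorem 2** *Under A1 and A3, for every sequence $\epsilon_N>0$, every symmetric selection, and every positive sequence $\gamma=o(\psi_N)$,*

$$\sup_{J\in\mathcal J}P[\Delta_N\ge\gamma]\to1.$$

**Proof.** By passing to subsequences, we may assume that the same term of (2) is always the largest, and that $\Lambda$ either is bounded or tends to infinity. If $m<M$, some well contains no design point and the probability equals one. This covers the case in which the first term is the largest. Assume from now on that $m\ge M$.

*Case 1: the second term is the largest and $\Lambda$ is bounded.* Here the standard minimax argument applies. The Kullback–Leibler divergence of the law for $J\equiv0$ from the law for a well, averaged over the wells, is at most $N\gamma^2/(2M)\to0$. By Pinsker's inequality, the average probability of selecting a point in the well is at most $1/M+o(1)$.

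In the other two cases, by Proposition 5, it suffices to show that with high probability no well point has a count above $U$.

*Case 2: the third term is the largest.* Then $m\ge m_1$, so $m^2/N\to\infty$. Let $R=\lceil(101N/m)^2\rceil$. By Proposition 2(b), a flat point satisfies $W_j(r)\le-r/\sqrt R$ for all $r\le R$ with probability at least $1/(25\sqrt R)$. With high probability there are at least $m/(100\sqrt R)>N/R$ such points.

At every time one of them has a count of at most $R$, so $\min_j\hat J_j\le-R^{-1/2}$. Since $\gamma=o(R^{-1/2})$, (9) shows that a point with count $U$ is never a leader. The largest count therefore never exceeds $U$.

*Case 3: the second term is the largest and $\Lambda\to\infty$.* Increasing $\gamma$ if necessary, assume that $\gamma\ge N^{-\beta}$. Put

$$\nu=\frac{N\gamma^2}{M\Lambda},\qquad\rho=\frac{\sqrt\nu\,M}{m},\qquad R=\Big\lceil\frac{\nu^{1/4}\Lambda}{\gamma^2}\Big\rceil,\qquad R_0=\Big\lfloor\frac R{\Lambda^2}\Big\rfloor.$$

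Then $\nu\to0$ and $\nu\ge1/(C\Lambda)$. Moreover, $h=\ln(1/\rho)$ satisfies $h\ge1$ and $h=\ln(m/m_0)+O(\ln\Lambda)$. It follows that $\ln((\ln N)/h)\sim\Lambda$. In particular, $\rho=N^{-o(1)}$ and $m/M=N^{o(1)}$.

Since $\ln R_0\asymp\ln N$, there is a $c>0$ with $p(c,R_0)=\rho$, and Corollary 1 gives $c^2\asymp\Lambda$. Consequently

$$R=o(U),\qquad\gamma=o(c/\sqrt R),\qquad mR\rho/N\to\infty. \tag{10}$$

Apply Proposition 2(b) on $[1,R_0]$ with $y=c/(2\sqrt R)$, and Proposition 2(e) on $[R_0,R]$ with $c/2$ in place of $c$. By FKG, a flat point is costly with probability at least $(1-o(1))\rho$. Since $m\rho\to\infty$, with high probability at least $m\rho/4>N/R$ points are costly. We work on this event and on $G$.

We claim that at all times

$$z_n<\max(c,\epsilon\sqrt U). \tag{11}$$

Otherwise, by (4), a leader has a count of at least $U$. Then (9) and (10) give

$$T_n\ge-C\gamma-z_n/\sqrt U=-o(z_n/\sqrt R),$$

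contradicting Proposition 6.

If $\epsilon\sqrt U\ge c$, then (11) and (4) show that no count exceeds $U$, and we are done. Suppose instead that $\epsilon\sqrt U<c$, so that $z_n<c$ throughout. Let $n_0$ be the first time at which $z_n\ge1$, with $n_0=N$ if there is none.

Consider first the times before $n_0$. Let $v=\lfloor N^\alpha\rfloor$ and $u=\lfloor N^{\alpha/2}\rfloor$. Because $m\,p(0,v)\to\infty$, with high probability some flat point has $W_j(r)\le0$ for all $r\le v$. Then $T_n\le B/\sqrt v$ at all times. By (3), a well point can be sampled before $n_0$ at a count $r\le u$ only if $W_i(r)\le2\sqrt r$. Corollary 1 gives

$$(m/M)\,p(2,u)\le N^{o(1)}u^{-\bar\Phi(2)/4}\to0.$$

So with high probability every well point crosses $2\sqrt r$ by count $u$. All samplings of well points before $n_0$ then satisfy $W_i(r)\le2\sqrt r\le c\sqrt r$.

From time $n_0$ on, (4) shows that some point has a count of at least $\epsilon^{-2}>U/c^2$. Since $J\le0$, this gives $T_n\le Bc/\sqrt U\le Cc\gamma$. Combining the two periods and using (3), a well point is sampled at count $r$ only if

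$$W_i(r)\le c\sqrt r+yr,\qquad\text{where now } y=(Cc+1)\gamma.$$

Here $y^2R_0=O(\nu^{1/4})\to0$. By Proposition 2(b) with $b(r)=c\sqrt r+yr$, a given point satisfies this inequality for all $r\le R_0$ with probability at most $(1+o(1))\rho$. Since $(m/M)\rho=\sqrt\nu\to0$, with high probability no well point has a count above $R_0\le U$. □

In their Example 7, YLV set $\epsilon$ equal to the error tolerance $(\ln N/N)^\beta$. This is too large to improve the worst-case rate.

**Proposition 7** *If $\epsilon\ge(\ln N/N)^\beta$, then the conclusion of Theorem 2 holds for every positive sequence $\gamma=o((\ln N/N)^\beta)$.*

**Proof.** Again assume $m\ge M$. Take $R=\lceil5N/m\rceil$ and $c=5\sqrt{\ln\ln N}$. By Proposition 2(e), a flat point is costly with probability tending to one, so Proposition 6 applies with high probability. We have $\epsilon\sqrt U\ge c$ and $R/U=O(N\gamma^2/(M\ln N))\to0$.

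If ever $z_n\ge\epsilon\sqrt U$, then (4) and (9) give $T_n\ge-2\epsilon\ge-2z_n/\sqrt U$, contradicting Proposition 6. So no count exceeds $U$, and Proposition 5 applies. □

## 5 Choosing the Number of Design Points

**Corollary 2** *Assume A1 and A3.*

*(a) Rule (1) attains $\Delta_N=O_p(N^{-\beta})$ uniformly over $\mathcal J$, for some $\epsilon_N$ and some symmetric selection, if and only if*

$$\liminf_{N\to\infty}\frac{\ln(m/m_0)}{\ln N}>0\qquad\text{and}\qquad m=O(m_1).$$

*(b) If $m\asymp N^\mu$ with $1-2\beta<\mu<1-\beta$, then $\tilde\theta_N$ attains this rate for every $\epsilon_N\asymp N^{-\beta}/\sqrt{\ln N}$.*

**Proof.** The conditions in (a) are equivalent to $\psi_N=O(N^{-\beta})$, so (a) follows from Theorems 1 and 2.

For (b), return to the proof of Theorem 1 with an arbitrary fixed $\kappa$. Now $1/\rho\asymp m/m_0$ and $\rho/p(0,R)\asymp m_1/m$, and both are positive powers of $N$. By Corollary 1 and Proposition 2(d), $c$ eventually lies between positive constants that do not depend on $\kappa$.

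Put $U=\lfloor c^2/\epsilon^2\rfloor$, and lower $c$ to $\epsilon\sqrt U$. By Proposition 2(d), this changes $\rho$ by a factor $1-o(1)$. We have $U\asymp(\ln N)/\psi_N^2$ and $x^2U\le(C/\kappa)\ln N$. So (5) holds for large $\kappa$, and the rest of the proof is unchanged. □

**Example 1** Take $s=1$ and $q=2$. Equal allocation gives the rate $(\ln N/N)^{2/5}$. The exact rates for rule (1), with the best $\epsilon$, are as follows.

| Number of design points | Worst-case error |
|---|---|
| $N^{1/5}$ | $(\ln\ln N/N)^{2/5}$ |
| $N^{1/5+1/\ln\ln N}$ | $(\ln\ln\ln N/N)^{2/5}$ |
| $N^\mu$, $1/5<\mu\le3/5$ | $N^{-2/5}$ |
| $N^\mu$, $3/5<\mu<1$ | $N^{\mu-1}$ |

**Example 2** The adaptive experiments of YLV use $m=\lfloor\sqrt N\rfloor$ in one dimension and $m\approx10N^{2/5}$ in two. Both designs are denser than the balanced ones. For $q=2$, the optimal ranges of $\mu$ are $(1/5,3/5]$ and $(1/3,2/3]$, so both designs lie in the optimal range. On these designs, with $\tilde\theta_N$ as the selected point, reducing $\epsilon$ as in Corollary 2(b) gives the minimax rate.

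## 6 Conclusions

For rule (1), balancing the discretization and selection errors gives the wrong number of design points. Additional points help because they give the rule many independent chances to recognize the neighborhood of the minimizer. This confirms the dense-grid suggestion of YLV for designs fixed in advance, and identifies $N^{(s+q)/(s+2q)}$ as the largest order of design size that preserves the minimax rate.

Our upper bound uses Gaussian noise with a common variance, and it selects the most replicated point. We have not proved it for the point with the lowest final sample mean, although the lower bounds cover that selection. Variances that depend on $\theta$, and designs that grow during the run, also remain to be studied.
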